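# How badly can forests of random-quantile trees fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forest of deep trees can be inconsistent when every tree is grown on the whole sample. We study the size of this failure for trees that ignore the labels and cut each node in a random direction, at a random quantile. Suppose that the data have a positive Lipschitz density on a $d$-dimensional convex body, that the regression function is continuous, and that the noise has variance $\sigma^2$. We prove that the limiting error of the infinite forest is at most $C\sigma^2\,0.92^d$, with $C$ absolute, for every non-degenerate law of the split directions. For random projection trees on regular distributions of intrinsic dimension $d$, we prove two-sided bounds at every sample size $n$: the fully-grown forest has variance $\sigma^2e^{-\Theta(\min(d,\log n))}$. Consequently, for Lipschitz regression, this interpolating forest attains the minimax rate for $n\le e^{cd^2}$ and misses it for $n\ge e^{Cd^2}$.

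## 1 Introduction

Random forests (Breiman, 2001) are commonly run with deep trees, and some variants use no subsampling (Geurts et al., 2006). Tang, Garreau and von Luxburg (2018) showed that this setup can be inconsistent. If a deep tree tends to keep a query with its nearest neighbor, then that neighbor retains a fixed weight in the forest, and its noise is never averaged out. Their main example is the random projection tree.

Inconsistency does not tell us how large the remaining error is, or at which sample size it starts to matter. A single fully-grown tree has error at least $\sigma^2$. If the forest is not much better, subsampling is indispensable. If its error is tiny, the failure may never be observed. The same issue underlies three questions raised by Tang et al.: how subsampling compares with other sources of randomness, how its rate should be chosen, and how the number of trees interacts with $n$.

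We address these questions for label-independent trees with random quantile cuts, and obtain two main results.

(1) *The failure is exponentially small in the dimension, whatever the non-degenerate law of the directions.* For a positive Lipschitz density on a convex body and a continuous regression function, the limiting error is at most $C\sigma^2\,0.92^d$.

(2) *For random projection trees the exponential order is exact, and it holds at every sample size.* On regular data of intrinsic dimension $d$, with subsample size $s$ and leaf size $n_0$, the variance of the infinite forest is, up to a constant factor,
$$\sigma^2\cdot\frac{s}{n}\cdot\frac1{n_0}\cdot e^{-\Theta(\min\{d,\ \log(s/n_0)\})}.$$
The three factors after $\sigma^2$ come from subsampling, averaging within a leaf, and the randomness of the cuts. The constants depend only on the regularity constant of the distribution.

## 2 Background on random forests

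Let $X,X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $\mathbb R^D$, and let $Y_i=\eta(X_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$, and independent of the covariates.

**Random-quantile trees.** Fix a law $\nu$ on directions and integers $1\le n_0\le s\le n$. A tree is grown on $s$ sample points drawn without replacement. At a node with $m>n_0$ points, draw independently $U\sim\nu$ and $q$ uniform on $[1/4,3/4]$. The *pivot* is the point whose projection on $U$ has rank $\min(\lceil qm\rceil,m-1)$. Points and queries go left if their projection is at most that of the pivot, and right otherwise. Ties have probability zero in all our settings.

Each child receives at least $m/7$ points, so each leaf has between $n_0/7$ and $n_0$ points. When $\nu$ is uniform on the sphere, this is the *random projection tree* (Tang et al., 2018, Algorithm 1), with the quantile rounded so that no child is empty.

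**Forests.** A tree predicts the mean response in the leaf of the query, and a forest averages $T\le\infty$ independent trees. Let $R_{n,T}=\mathbb E(\widehat\eta(X)-\eta(X))^2$ be its error. Let $W_i$ be the weight of $Y_i$ in the prediction of the infinite forest at $X$, and set
$$V_n=\mathbb E\sum_iW_i^2,\qquad B_n=\mathbb E\sum_iW_i\,(\eta(X_i)-\eta(X))^2 .$$
The diversity condition of Tang et al. is $V_n\to0$. Since the weights do not depend on the labels, the bias–variance decomposition and Jensen's inequality give
$$\sigma^2V_n\le R_{n,T}\le B_n+\sigma^2\Big(V_n+\frac7{n_0T}\Big).\tag{2.1}$$

### 2.1 Related work

Lin and Jeon (2006) gave logarithmic lower bounds for deep, non-adaptive, axis-aligned forests. Tang et al. (2018) proved inconsistency of random projection forests for doubling measures and a large constant leaf size. Chetverikov et al. (2026) proved inconsistency of deep CART forests with one covariate.

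On the positive side, Scornet (2016) obtained diversity from subsampling. Arnould et al. (2023) proved consistency of interpolating axis-aligned median forests for uniform covariates in dimension at least two. Bounding the variance by the overlap of two independent cells is an established idea (Biau, 2012; Klusowski, 2021). Those arguments use the product form of rectangles, which oblique cells lack. O'Reilly and Tran (2024) obtained minimax rates for oblique forests built on stationary, data-independent tessellations with a tuned lifetime.

The closest analogue of Theorem 1 is due to Belkin et al. (2018). They showed that Delaunay interpolation has limiting error at most $2\sigma^2/(d+2)$, and suggested a connection with forests.

For a pruned variant of the trees of Dasgupta and Freund (2008), Kpotufe and Dasgupta (2012) obtained regression rates in which the Assouad dimension $d$ is replaced by $O(d\log d)$. For exact nearest-neighbor search, Dasgupta and Sinha (2015) use leaves of size $O(d\log d)^d$. Theorems 2 and 4 have neither loss, though our distributional assumptions differ from theirs.

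### 2.2 Overview of the results

Section 3 treats arbitrary directions as $n\to\infty$. Section 4 treats random projection trees at finite $n$: first locality, then diversity and its consequences for tuning, and finally nearest-neighbor search. The proofs are in the Appendix.

## 3 A ceiling on the error for arbitrary directions

**Definition 1 (Non-degenerate setting).** *The pair $(\mu,\nu)$ is non-degenerate of dimension $d$ if the following hold.*

- *The law $\mu$ has a positive Lipschitz density $f$ on a compact convex body $\Omega$ of a $d$-dimensional affine subspace.*
- *The component of $U\sim\nu$ parallel to that subspace is almost surely nonzero, and its support spans $d$ dimensions.*

This includes dense random directions. It also includes uniformly chosen coordinates, provided that no feature is constant. Only the parallel component of $U$ matters, so for this section we take $D=d$ and $\|U\|=1$.

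We first consider the *population tree*, whose root is $\mathbb R^d$. To cut a cell $\Gamma$, draw $U\sim\nu$. Then draw a pivot from $\mu(\cdot\mid\Gamma)$, conditioned to project between the first and third quartiles of that law. Let $\Gamma_j$ be the cell of $X$ at depth $j$, and let $\Gamma^p$ be the first of these cells with mass at most $p$. Set
$$\theta=\frac4{3\sqrt3}\approx0.77 .$$

**Lemma 1 (Independent cells barely overlap).** *In a non-degenerate setting, let $\Gamma^p$ and $\widetilde\Gamma^p$ be the cells of the same query in two independent population trees. Then*
$$\limsup_{p\to0}\ p^{-1}\,\mathbb E\,\mu(\Gamma^p\cap\widetilde\Gamma^p)\le4\theta^d .$$

The proof does not need to identify the shapes of the cells. Random thresholds make a fixed query asymptotically uniform within its own cell. The expected overlap is then an integral of convolutions, which the sharp Hausdorff–Young inequality bounds for all shapes at once. It remains to deal with the dependence between two trees grown on the same sample.

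**Theorem 1 (The limiting error is exponentially small).** *Let $(\mu,\nu)$ be non-degenerate of dimension $d$ and let $\eta$ be continuous. Take $s=n$ and any fixed $n_0\ge1$. Then, for absolute constants $C,C'$,*
$$\limsup_{n\to\infty}R_{n,\infty}\le C\sigma^2d\,\theta^{d/3}\le C'\sigma^2\,0.92^d .$$

The limiting prediction error is therefore at most $1+C'0.92^d$ times the Bayes risk. For the nearest-neighbor rule, and for each fully-grown tree of the forest, this factor is $2$. Theorem 3 will show that exponential decay is the best possible uniformly in $\nu$.

## 4 Random projection forests at every sample size

In this section $\nu$ is uniform on the sphere, and the support of $\mu$ may be curved or fractal.

**Definition 2 (Regular distribution).** *Let $d,K\ge1$. The law $\mu$ is $(d,K)$-regular if*

1. *for every $r\in(0,1]$, its support is covered by at most $r^{-d}$ sets of diameter at most $r$;*
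2. *for every $r>0$, $\mathbb P(\|X_1-X\|\le r)\le(Kr)^d$.*

For example, take a density bounded by $f_{\max}$ on $[0,1]^d$, scale by $1/(2\sqrt d)$, and embed isometrically in any $\mathbb R^D$. The result is $(d,9f_{\max}^{1/d})$-regular. To see this, use $\lfloor1/r\rfloor^d$ subcubes and the bound $(2\pi e/d)^{d/2}$ on the volume of the unit ball.

In this section and its proofs, $c,C>0$ depend **only on $K$** and may change from line to line.

### 4.1 Leaves are as local as nearest neighbors

By Definition 2, the $n_0$ nearest points of a subsample typically lie at distance of order $(n_0/s)^{1/d}$ from the query. The tree reaches the same scale.

**Theorem 2 (Dimension-free locality).** *There is an absolute constant $c_0>0$ such that, for random projection trees, every $(d,K)$-regular $\mu$, all $n_0\le s\le n$ and all $t>0$,*
$$\mathbb E\sum_iW_i\,\mathbb 1\big\{\|X_i-X\|>t\,(n_0/s)^{1/d}\big\}\le(C/t)^{c_0d}.$$
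*If $\eta$ is $1$-Lipschitz, then $B_n\le C(n_0/s)^{2/\max(d,d_0)}$, where $d_0=4/c_0$.*

### 4.2 Random cuts act as exponentially strong subsampling

**Theorem 3 (The variance of the forest).** *For random projection trees, every $(d,K)$-regular $\mu$ and all $n_0\le s\le n$,*
$$\frac s{nn_0}\,e^{-C\kappa}\le V_n\le C\,\frac s{nn_0}\,e^{-c\kappa},\qquad\kappa=\min\{d,\log(s/n_0)\}.$$

The mechanism is as follows. During the last $\kappa$ or so levels, most of the query's node is already within a constant multiple of the nearest-neighbor scale. Each of these levels therefore separates a constant fraction of queries from their most likely companion.

**Corollary 1 (When the failure appears).** *Let $\mu$ be $(d,K)$-regular, $\eta$ be $1$-Lipschitz and $\sigma=1$. Put $r_n=n^{-2/(d+2)}$. Use $T\ge1/r_n$ random projection trees with $n_0=1$.*

1. *If $s=n$ and $\log n\le cd^2$, then $R_{n,T}\le Cr_n$.*
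2. *If $s=n$ and $\log n\ge Cd^2$, then $R_{n,T}\ge n^{1/(d+2)}r_n$.*
3. *If $d\ge d_0$ and $s=\lceil nr_n\rceil$, then $R_{n,T}\le Cr_n$ for every $n$.*

*For $K\ge15$ and Gaussian noise, every estimator has error at least $cr_n$ for some such $(\mu,\eta)$, in some ambient dimension.*

The forest in items 1 and 2 interpolates the data, and its trees have no tuned parameter.

### 4.3 Nearest-neighbor search has the same exponential scale

**Theorem 4 (Preserving the nearest neighbor).** *Let $\mu$ be $(d,K)$-regular, and use random projection trees with $s=n\ge n_0=4$. Let $\pi$ be the probability, given the sample and $X$, that the leaf of $X$ contains its nearest neighbor. Then $\mathbb E\pi\le Ce^{-c\min(d,\log n)}$. Moreover, for $\delta\in(0,1/3)$,*
$$\mathbb P\big(\pi\ge(\delta e^{-d})^C\big)\ge1-3\delta .$$

Thus $e^{O(d)}$ trees find the exact nearest neighbor of a random query with probability $0.99$, and $e^{\Omega(d)}$ trees are needed when $n\ge e^d$. This quantifies the tension found by Tang et al. Up to constants in the exponent, the cost of search equals the factor by which the forest reduces noise.

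## 5 Discussion

Under Definition 1, omitting subsampling leaves a limiting error that is exponentially small in the dimension. For random projection trees on regular data, the Lipschitz minimax rate is lost only when $\log n$ reaches order $d^2$. The failure is therefore mainly a concern in low intrinsic dimension, however many features are recorded.

The results have three limitations. (1) The constants are not optimized, so the bounds describe orders of magnitude and are not numerical tuning rules. We do not identify the best base in Theorem 1. (2) Item 3 of Corollary 1 needs $d\ge d_0$, an absolute but large constant. (3) The trees ignore the labels. For supervised splits Eq. (2.1) is unavailable, and we make no claim about them.

# Appendix

Section A proves the statements above from the lemmas of Section B. Section C states the known results that we use. We write $|\cdot|$ for the volume of a convex set and for the cardinality of a finite set.

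## A Proofs of the main results

**Proof of Lemma 1.** *Step 1: reduction to a uniform density.* For a bounded convex set with interior, its *flat tree* is the population tree of the uniform law on that set, rooted at the set.

On a cell $\Gamma\subset\Omega$, the law $\mu(\cdot\mid\Gamma)$ is within $O(\operatorname{diam}\Gamma)$ of uniform in total variation, with a constant depending on $f$. Given the direction, the threshold has density $2\psi\,\mathbb 1\{1/4\le F\le3/4\}$, where $\psi$ and $F$ are the density and distribution function of the projection. Hence the population cut and the flat cut are also within $O(\operatorname{diam}\Gamma)$ in total variation.

Fix $\epsilon>0$. By Lemma 2, the quantities $\mathbb E\operatorname{diam}(\Gamma_j\cap\Omega)$ are summable. By convexity, $\Gamma_j\subset\Omega$ once this diameter is less than the distance from $X$ to $\partial\Omega$. We can therefore fix $j$ and a coupling such that, outside an event of probability $\epsilon$:

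- $\Gamma_j\subset\Omega$, and $1/2\le f/f(X)\le2$ on $\Gamma_j$;
- the rest of the path of $X$ coincides with its path in the flat tree of $\Gamma_j$.

Given $X=x$, put $v=2p/f(x)$. Let $L$ be the first cell of volume at most $v$ that contains $x$ in that flat tree. Set $L=\emptyset$ if the root is unbounded or misses $x$. For $p<4^{-j}$, the two properties above imply $\Gamma^p\subset L$. Doing the same for the second tree gives
$$p^{-1}\mathbb E\,\mu(\Gamma^p\cap\widetilde\Gamma^p)\le2\epsilon+4\,\mathbb E\big[|L\cap\widetilde L|/v\big].$$
The last ratio is at most $1$. By the reverse Fatou lemma, it suffices to show for each fixed $x$ that its expectation has upper limit at most $\theta^d$ as $v\to0$.

*Step 2: the query is uniform in its cell.* Given $x$ and the first $j$ directions, the first $j$ thresholds have a joint density. Translating $\Gamma_j$ by $w$ amounts to adding $U_i\cdot w$ to the $i$-th threshold, provided that no hyperplane crosses $x$. Translation is continuous in $L^1$, so the total variation distance between $\Gamma_j$ and $\Gamma_j+w$ tends to $0$ as $w\to0$.

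We may thus replace $\Gamma_j$ by $\Gamma_j+w$, with $w$ independent and uniform on a centered ball of small radius $h$. The error is arbitrarily small, uniformly in $v$. Flat trees commute with translations. After this replacement, $L-x$ is therefore distributed as $L_0-\xi$, where $\xi=x-w$ and $L_0$ is the stopped cell of $\xi$ in the flat tree of $\Gamma_j$.

By Lemma 2 applied to the flat tree, $\operatorname{diam}L_0\to0$ in probability as $v\to0$. At a further cost $o(1)$, we replace $L_0$ by $\emptyset$ whenever it is not contained in the ball of radius $h$ around $x$. The point $\xi$ is uniform on that ball and independent of the tree. Hence, given a nonempty $L_0$, it is uniform on $L_0$.

*Step 3: the overlap.* Given a nonempty $L_0$, the probability that $z\in L_0-\xi$ is
$$g(z)=(\mathbb 1_{L_0}*\mathbb 1_{-L_0})(z)/|L_0| .$$
By Fact 1, $\|g\|_2^2\le\theta^d|L_0|\le\theta^dv$. For two independent copies, the conditional expected overlap is $\int g\,\widetilde g\le\theta^dv$. $\square$

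**Proof of Theorem 1.** Fix $m\ge m_0n_0$, put $p=m/n$, and use the law $\mathbb Q$ and the levels $M_l=m(4/3)^l$ of Lemma 3. We bound the $\mathbb Q$-probability that $\Gamma^p\cap\widetilde\Gamma^p$ contains a sample point.

The expected number of fresh points in this set is at most $n\,\mathbb E\mu(\Gamma^p\cap\widetilde\Gamma^p)$. By Lemma 1, its upper limit is at most $4m\theta^d$.

Next consider the first path's pivot at level $l$, and put $p_l=M_l/n$. This pivot is drawn from a part of $\Gamma^{p_l}$ of mass at least $3p_l/8$, independently of the second path given $X$. It lies in $\widetilde\Gamma^p$ with probability at most
$$\frac83\min\Big\{(3/4)^l,\ p_l^{-1}\mathbb E\mu(\Gamma^{p_l}\cap\widetilde\Gamma^{p_l})\Big\}.$$
By Lemma 1 and dominated convergence, the sum over $l$ has upper limit at most $Cd\theta^d$. The pivots of the second path are handled in the same way.

Now $V_n$ is the expected inner product of the weight vectors of two independent trees. It is at most $7/n_0$ times the probability that their leaves share a point. Lemma 3 gives
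$$\limsup_nV_n\le\frac C{n_0}\Big(m\theta^d+d\theta^d+\frac{\log m}{\sqrt m}\Big).$$
The choice $m=m_0n_0\theta^{-2d/3}$ makes this at most $Cd\,\theta^{d/3}$, and $\theta^{1/3}<0.917$.

For the bias, fix $a>0$. By Lemma 2, $\mathbb Q(\operatorname{diam}(\Gamma^p\cap\Omega)\le a)\to1$. Applying Lemma 3 and then letting $m\to\infty$ shows that the diameter of the leaf cell within $\Omega$ tends to $0$ in probability. Since $\eta$ is bounded and uniformly continuous on $\Omega$, we get $B_n\to0$. Eq. (2.1) concludes. $\square$

**The symmetric tree.** The remaining proofs use a tree that treats the query as a data point. Let $S$ consist of $X$ and the subsample, and let $N=|S|=s+1$. Given $S$, the query is uniform on $S$.

The *symmetric tree* on $S$ cuts a node of size $a>20$ as follows. Order the node along a standard Gaussian vector $g$, and cut after a rank drawn uniformly from
$$I_a=\{i\in\mathbb N: a/4\le i\le3a/4+1\}.$$
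We have $a/2\le|I_a|\le a/2+2$, and both children have size in $[a/5,4a/5]$. For real $m\ge20$, let $A_m(x)$ be the first node of size at most $m$ that contains $x$. These nodes form a partition $\mathcal A_m$ of $S$.

**Proof of Theorem 2.** We first show that, for the symmetric tree, $m\ge20$ and $\rho>0$,
$$\mathbb E\,\frac{|\{y\in A_m(X):\|y-X\|>\rho\}|}{|A_m(X)|}\le\Big(\frac{C_1(m/N)^{1/d}}\rho\Big)^{c_0d}.\tag{A.1}$$
Here $C_1$ depends only on $K$, and $c_0=\gamma/2$ with $\gamma$ from Lemma 6.

Put $r=\rho/8001$. If $r>1$, the left side vanishes. If $Nr^d<m$, the right side is at least $1$ for $C_1\ge8001$. In the remaining case, set
$$\lambda=(Nr^d/m)^{\gamma/2},\qquad\Lambda=2\lambda N(Kr)^d\ge Nr^d\ge m .$$
By Lemma 5, $X$ fails to be $(r,\Lambda)$-sparse with probability at most $2/\lambda$.

Condition on $S$, and partition its sparse points into at most $r^{-d}$ pieces of diameter at most $r$. For each piece $P$, choose $b\in P$ and define $F$ and $\Psi$ as in Lemma 6. If $x\in P$ and $\|y-x\|>\rho$, then $y\in F$. The contribution of $P$ to the left side of (A.1) is therefore at most
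$$\frac1N\mathbb E\sum_{A\in\mathcal A_m}\frac{|A\cap P|\,|A\cap F|}{|A|}\le\frac{m^\gamma}N\,\mathbb E\sum_{A\in\mathcal A_m}\frac{\Psi(A)}{|A|^\gamma}\le\frac{m^\gamma\Lambda^{2/3-\gamma}}N\,\mathbb E\sum_{A\in\mathcal A_\Lambda}|A\cap P|^{1/3}.$$
The last step applies Lemma 6 at every node between $\mathcal A_\Lambda$ and $\mathcal A_m$.

Consider a node of size $a>\Lambda$ that meets $P$, and let $\beta$ be the fraction of its $P$-points that go left. Then $2\beta(1-\beta)$ is the fraction of ordered pairs of these points that are separated. By Jensen's inequality and Lemma 5,
$$\mathbb E\big[\beta^{1/3}+(1-\beta)^{1/3}\big]\le1+\big(\mathbb E[2\beta(1-\beta)]\big)^{1/3}\le1+2(\Lambda/a)^{1/(9d)}.$$
Along any path, the product of these bounds is at most $\exp\big(2\sum_{i\ge0}(4/5)^{i/(9d)}\big)\le e^{Cd}$. Divide each term $|A\cap P|^{1/3}$ by the product over the ancestors of $A$. The sum of the resulting terms is a supermartingale as the tree grows, so
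$$\mathbb E\sum_{A\in\mathcal A_\Lambda}|A\cap P|^{1/3}\le e^{Cd}|P|^{1/3}.$$
Hölder's inequality gives $\sum_P|P|^{1/3}\le N^{1/3}r^{-2d/3}$. Altogether, the left side of (A.1) is at most
$$2/\lambda+e^{Cd}(m/\Lambda)^\gamma(2\lambda K^d)^{2/3}\le e^{C'd}/\lambda ,$$
because $(m/\Lambda)^\gamma\le\lambda^{-2}$. This proves (A.1).

Now take $m=\max(n_0+1,20)\le20n_0$. In the actual tree, each point of the leaf has weight at most $7/n_0\le140/m$. By Lemma 4, the expected weight beyond distance $\rho$ is at most $700$ times the right side of (A.1). Since $d\ge1$, this factor can be absorbed in $C$, which gives the first claim.

Finally, put $\bar d=\max(d,d_0)$. All distances are at most $1$, and $\rho^{-d}\le\rho^{-\bar d}$ for $\rho\le1$. The expected weight beyond $\rho$ is thus at most $\min\{1,(C(n_0/s)^{1/\bar d}/\rho)^4\}$. Integrating against $2\rho\,d\rho$ bounds $B_n$. $\square$

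**Proof of Theorem 3.** Write $r_*=(n_0/s)^{1/d}$.

*Lower bound.* By Theorem 2, there is $t$, depending only on $K$, for which the expected weight within distance $tr_*$ is at least $1/2$. By Cauchy–Schwarz and Definition 2,
$$1/4\le V_n\cdot n\,(Ktr_*)^d .$$
This settles the case $\kappa=d$. If $\kappa=\log(s/n_0)$, use $V_n\ge1/n$.

*Upper bound.* Call a sample point *distant* if it is farther than $r_0=r_*/(eK)$ from $X$. Given $X$ and the subsample, let $\pi^*$ be the largest probability with which a given distant point belongs to the leaf of $X$, with $\pi^*=0$ if there is none. We claim that
$$\mathbb E\pi^*\le Ce^{-c\kappa}.\tag{A.2}$$

Put $\rho=e^2C_1r_*$ and $\ell=\rho/r_0=e^3C_1K$. Take $a_\ell$ and $\gamma_\ell$ from Lemma 7, and set $m=\max(n_0+1,a_\ell)\le Cn_0$ and $M=n_0e^\kappa\le s$. If $M\le m$, then $\kappa\le C$ and (A.2) is trivial. Assume that $M>m$.

Given $S$ and $x\in S$, let $\phi(x)$ maximize $\mathbb P(y\in A_m(x)\mid S)$ in the symmetric tree, over $y\in S$ with $\|y-x\|>r_0$. Leave $\phi(x)$ undefined if there is no such $y$. By Lemma 4,
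$$\mathbb E\pi^*\le5\,\mathbb P\big(\phi(X)\in A_m(X)\big).$$

Every node of size in $(m,M]$ on the path of $X$ equals $A_{M(4/5)^i}(X)$ for some $i\ge0$ with $M(4/5)^i>m$. If this node is not $\rho$-tight, in the sense of Lemma 7, then more than a tenth of it is farther than $\rho$ from $X$. By (A.1) and Markov's inequality, the path meets such a node with probability at most
$$10e^{-c_0d}\sum_{i\ge0}(4/5)^{c_0i}\le Ce^{-c_0d}.$$

Let $\sum'$ run over the nodes of $\mathcal A_m$ whose ancestors of size in $(m,M]$ are all $\rho$-tight. With $G_A$ and $\Phi$ as in Lemma 7, the remaining probability is
$$\frac1N\mathbb E\sum\nolimits'|G_A|\le\frac{m^{\gamma_\ell}}N\mathbb E\sum\nolimits'\frac{\Phi(A)}{|A|^{\gamma_\ell}}\le\frac{m^{\gamma_\ell}}N\mathbb E\sum_{A\in\mathcal A_M}|A|^{1-\gamma_\ell}\le\Big(\frac{5m}M\Big)^{\gamma_\ell}.$$
We used Lemma 7 and the fact that the nodes of $\mathcal A_M$ have size at least $M/5$. This proves (A.2).

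We now bound $V_n$. Every weight satisfies $W_i\le\min\{s/n,\,7s/(nn_0)\}$. The expected number of non-distant sample points is at most $e^{-d}nn_0/s$, so they contribute at most $49e^{-d}s/(nn_0)$.

Let $\mathcal S$ be the index set of a random subsample. Writing one factor of $W_i^2$ as an average over $\mathcal S$ gives
$$\sum_{i\text{ distant}}W_i^2\le\frac7{n_0}\,\mathbb E_{\mathcal S}\Big[\pi^*\sum_{i\in\mathcal S}W_i\Big].$$
Moreover,
$$\mathbb E_{\mathcal S}\Big(\sum_{i\in\mathcal S}W_i\Big)^2\le\frac{s^2}{n^2}+\frac sn\sum_iW_i^2\le\frac{2s^2}{n^2}.$$
Cauchy–Schwarz, the bound $\pi^*\le1$ and (A.2) finish the proof. $\square$

**Proof of Corollary 1.** Let $c_3,C_3$ be the constants in the exponents of Theorem 3.

For item 1, suppose that $\log n\le c_3d^2/2$. If $d\ge\max(d_0,2/c_3)$, then $n^{-2/d}$, $e^{-c_3d}$ and $n^{-c_3}$ are all at most $r_n$, and we apply Theorems 2 and 3 in (2.1). For smaller $d$, the sample size is bounded in terms of $K$, and $R_{n,T}\le2$ suffices.

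For item 2, if $\log n\ge3C_3d^2$, then $R_{n,T}\ge e^{-C_3d}\ge n^{-1/(d+2)}$. Item 3 follows from Theorem 2 and $V_n\le s/n\le2r_n$. The last assertion is Lemma 8. $\square$

**Proof of Theorem 4.** A non-distant point exists with probability at most $4e^{-d}$, so the upper bound follows from (A.2).

For the lower bound, let $y$ be the nearest neighbor of $x=X$. Put $r=(\delta N)^{-1/d}$ and $\Lambda=2K^d/\delta^2$. If $r\le1$, at most $r^{-d}$ points of $S$ have no other point within distance $r$. If $r>1$, there is no such point. Together with Lemma 5, this shows that with probability at least $1-3\delta$, we have $\|x-y\|\le r$ and $x$ is $(r,\Lambda)$-sparse. Fix such data.

Consider a node that contains $y$ and has size $a>16^{3d}\Lambda$, counting $x$. By Lemmas 4 and 5, its cut separates $x$ from $y$ with probability at most $8(\Lambda/a)^{1/(3d)}\le1/2$. These bounds sum to at most $Cd$ along any path. The pair therefore survives all such nodes with probability at least $e^{-Cd}$.

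At most $C(d+\log(1/\delta))$ cuts remain. It suffices to show that the pair survives each one with probability at least $1/120$. Let the node have $m\ge5$ training points. Among those other than $y$, let $k_x$ project beyond $x$, $k_y$ beyond $y$, and $k$ between the two.

In each triangle $xyw$, the angle at $w$ is at most the angle at $y$, because $\|x-y\|\le\|x-w\|$. By Fact 2, $\mathbb Ek\le\mathbb Ek_y$. Hence
$$\mathbb E\max(k_x,k_y)\ge(m-1)/3\ge4m/15 .$$
By the symmetry $U\mapsto-U$, the larger of the two outer groups is on the left with conditional probability at least $1/2$. If the pivot belongs to that group, both $x$ and $y$ go right. This happens with probability at least $\frac12(\frac4{15}-\frac14)=\frac1{120}$. $\square$

## B Auxiliary results

**Lemma 2 (Population cells shrink).** *In a non-degenerate setting, $\mathbb E\operatorname{diam}(\Gamma_j\cap\Omega)^2$ tends to zero geometrically in $j$.*

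*Proof.* Let $v_j$ be the trace of the covariance of $\mu(\cdot\mid\Gamma_j)$, and let $Z$ have this law. Consider a cut with direction $u$, threshold $t$ and quantile $q$. The expected decrease of $v_j$ is $q(1-q)$ times the squared distance between the means of the children. This is at least $\frac3{16}(\mathbb E|u\cdot Z-t|)^2$.

Let $w$ be the width of $\Gamma_j\cap\Omega$ in direction $u$. Some point of its closure projects at distance at least $w/2$ from $t$. Shrinking the set by a factor $1/4$ around that point gives a subset on which $|u\cdot z-t|\ge w/4$. Its conditional mass is at least $4^{-d}\min f/\max f$.

Since the directions span $\mathbb R^d$, the mean of $w^2$ over $u\sim\nu$ is at least a constant times the squared diameter. Thus, for some $b>0$ depending on $(\mu,\nu)$,
$$\mathbb Ev_j-\mathbb Ev_{j+1}\ge b\,\mathbb E\operatorname{diam}(\Gamma_j\cap\Omega)^2\ge b\,\mathbb Ev_j .$$
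So $\mathbb Ev_j$ decays geometrically, and the middle term is at most $\mathbb Ev_j$. $\square$

For the next lemma, let $s=n$ and $p=m/n$. Under $\mathbb P$, follow $X$ in two independent trees grown on the same sample, and stop each path at its first cell of mass at most $p$. Under $\mathbb Q$, do the same in two independent population trees. The sample under $\mathbb Q$ consists of the $\tau$ pivots of the two paths and $n-\tau$ *fresh* i.i.d. points. Note that $\tau\le C\log n$.

**Lemma 3 (Decoupling two trees).** *There are absolute constants $m_0,C$ with the following property. In a non-degenerate setting, fix $m\ge m_0n_0$. Let $H_n$ be an event determined by $X$, the unordered sample and the two stopped paths, which requires that both paths reach mass at most $p$. Then, as $n\to\infty$,*
$$\mathbb P(H_n)\ge\mathbb Q(H_n)-Cm^{-1/2}\log m-o(1).$$

*Proof.* Let $N(\Gamma)$ be the number of sample points in $\Gamma$. Let $E$ be the event that every cell cut along the two paths has $N(\Gamma)>\max(n_0,3)$ and a pivot of rank in $[N(\Gamma)/4+1,\,3N(\Gamma)/4]$.

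The actual tree selects each such rank with probability exactly $2/N(\Gamma)$. The population pivot has density $2/\mu(\Gamma)$ with respect to $\mu$ on its allowed region. Sum over the ordered tuples of distinct sample indices that can serve as pivots, and discard all other outcomes. This gives
$$\mathbb P(H_n)\ge\mathbb E_{\mathbb Q}\Big[\mathbb 1_{H_n\cap E}\prod_{i<\tau}\Big(1-\frac in\Big)\prod_{\Gamma\text{ cut}}\frac{n\mu(\Gamma)}{N(\Gamma)}\Big].\tag{B.1}$$
The first product is $1-o(1)$.

Put $M_l=m(4/3)^l$ and $\Delta_l=\sqrt{M_l}\log M_l$. A cut cell has *level* $l\ge1$ if $M_{l-1}<n\mu(\Gamma)\le M_l$. Each path has at most one cell of level $l$, and it is the first cell of mass at most $M_l/n$. For such a cell we exclude three events under $\mathbb Q$.

(a) *The population quantile of the pivot is within $20\Delta_l/M_l$ of $1/4$ or $3/4$.* This has probability at most $C\Delta_l/M_l$.

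(b) *The number of fresh points in the cell, or in its left child, differs from $n$ times the mass by more than $\Delta_l$.* We have $\tau\mu(\Gamma)\le C\log M_l\le\Delta_l/2$ when $m_0$ is large. Given the paths, Bernstein's inequality bounds the probability by $C/M_l$.

(c) *The cell contains more than $\Delta_l$ pivots.* We bound the expected number of pivots in the cell.

- The two paths have at most $2l$ pivots of level at most $l$.
- The other path's pivot of level $l'>l$ lies in the cell with probability at most $2M_l/M_{l'-1}$. These probabilities sum to at most $8$.
- For earlier pivots of the same path, grow the whole population tree down to mass $M_l/n$. It has at most $4n/M_l$ pivots. Each lies in one final cell, which contains $X$ with probability at most $M_l/n$. These pivots contribute at most $4$.

Hence (c) has probability at most $(2l+12)/\Delta_l\le C\Delta_l/M_l$.

Outside these events, both counts in (b), now including the pivots, are within $2\Delta_l$ of $n$ times the mass. For $m_0$ large, $E$ then holds, and each factor of the last product in (B.1) is at least $1-3\Delta_l/M_l$. We conclude with $\sum_l\Delta_l/M_l\le Cm^{-1/2}\log m$. $\square$

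**Lemma 4 (The query behaves as a data point).** *Fix $S$ and $x\in S$. Follow $x$ in the random projection tree on $S\setminus\{x\}$, adding $x$ to each node that it visits. At a node of size $a>\max(n_0+1,20)$, each transition is at most $1+6/a$ times as likely as in the symmetric tree. For $m\ge\max(n_0+1,20)$, each path stopped at its first node of size at most $m$ is at most $5$ times as likely.*

*Proof.* Fix the direction. The rank of the pivot among the $a-1$ training points takes each value with probability at most $2/(a-1)$. Its rank among all $a$ points is the same or one more, lies in $I_a$, and determines the pivot. The likelihood ratio is therefore at most $2|I_a|/(a-1)\le1+6/a$. Sizes shrink by a factor $4/5$ or less, so the product of these ratios is at most $e^{3/2}<5$. $\square$

Call $z\in S$ *$(r,\Lambda)$-sparse* if, for every integer $j\ge0$, at most $\Lambda4^{jd}$ points of $S$ lie within distance $2^jr$ of $z$.

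**Lemma 5 (Large nodes rarely separate close points).** *If $\mu$ is $(d,K)$-regular and $\Lambda=2\lambda N(Kr)^d\ge2$, then $X$ is $(r,\Lambda)$-sparse with probability at least $1-2/\lambda$. If $z$ is $(r,\Lambda)$-sparse and $\|z-z'\|\le r$, then the symmetric cut of a node of size $a>\max(\Lambda,20)$ containing both points separates them with probability at most $4(\Lambda/a)^{1/(3d)}$.*

*Proof.* A failure of sparsity at scale $j$ requires at least $\Lambda4^{jd}/2$ other points in the ball. By Markov's inequality, this has probability at most $2^{-jd}/\lambda$. Summing over $j$ gives the first claim.

The number of ranks that separate $z$ from $z'$ is one more than the number of points projected between them. By Fact 2, its mean is at most $\Lambda4^{jd}+a2^{-j-1}$ for every $j\ge0$. Each rank is chosen with probability at most $2/a$. Take $j$ with $2^j\le(a/\Lambda)^{1/(2d+1)}<2^{j+1}$, and use $2d+1\le3d$. $\square$

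The next two lemmas use the following bounds for a standard Gaussian vector $g$ and $v\ne0$:
$$\mathbb P(|g\cdot v|>20\|v\|)\le\tfrac1{400},\qquad\mathbb P(|g\cdot v|\le\|v\|/400)\le\tfrac1{400}.\tag{B.2}$$

**Lemma 6 (Far points are driven out).** *Let $P\subset S$ lie within distance $r$ of a point $b$. Put $F=\{z\in S:\|z-b\|\ge8000r\}$ and $\Psi(A)=(|A|\,|A\cap P|\,|A\cap F|)^{1/3}$. There is an absolute $\gamma\in(0,2/3)$ such that, at every node $A$ cut by the symmetric tree,*
$$\mathbb E\sum_{A'\text{ child of }A}\Psi(A')|A'|^{-\gamma}\le\Psi(A)|A|^{-\gamma}.$$

*Proof.* We may assume that $\Psi(A)>0$. Let $u,\beta,\varphi$ be the fractions of $A$, $A\cap P$ and $A\cap F$ that go left. The total $\Psi$ of the children, divided by $\Psi(A)$, is
$$(u\beta\varphi)^{1/3}+\big((1-u)(1-\beta)(1-\varphi)\big)^{1/3}.$$
By the AM–GM inequality this is at most $1$, with equality only if $u=\beta=\varphi$. Call a rank *balanced* if $\beta$ and $\varphi$ are both within $1/50$ of $u$. By compactness, the ratio at unbalanced ranks is at most an absolute constant less than $1$.

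Let $\Sigma$ be the slab $|g\cdot(z-b)|\le20r$. By (B.2) and Markov's inequality, with probability at least $1/2$ it contains at least $99\%$ of $A\cap P$ and at most $1\%$ of $A\cap F$. Fix such a $g$.

A balanced rank in $I_{|A|}$ has $\beta\in[0.23,0.82]$, so its hyperplane lies in $\Sigma$. Two balanced ranks thus have values of $\varphi$ within $1/100$ of each other, and hence values of $u$ within $1/20$. At most $|A|/20+1$ ranks are balanced, which is less than half of $I_{|A|}$.

The expected ratio is therefore at most $1-c'$ for an absolute $c'>0$. Children have size at least $|A|/5$, so any small $\gamma$ with $5^\gamma(1-c')\le1$ works. $\square$

Call a node *$\rho$-tight* if some ball of radius $\rho$ contains at least nine tenths of it.

**Lemma 7 (Tight nodes break prescribed pairs).** *Let $\ell\ge1$. Let $\phi$ map a subset of $S$ into $S$, with $\|\phi(x)-x\|\ge\rho/\ell$. Put $G_A=\{x\in A:\phi(x)\in A\}$ and $\Phi(A)=(|A|\,|G_A|)^{1/2}$. There are $a_\ell>20$ and $\gamma_\ell>0$, depending only on $\ell$, such that at every $\rho$-tight node of the symmetric tree with size $a\ge a_\ell$,*
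$$\mathbb E\sum_{A'\text{ child of }A}\Phi(A')|A'|^{-\gamma_\ell}\le\Phi(A)|A|^{-\gamma_\ell}.$$

*Proof.* We may assume that $G_A\neq\emptyset$. For a cut after rank $i$, let $u=i/a$ and let $\beta(i)$ be the fraction of $G_A$ that goes left. Let $\zeta$ be the fraction of points $x\in G_A$ that are separated from $\phi(x)$. By Cauchy–Schwarz, the total $\Phi$ of the children, divided by $\Phi(A)$, is at most
$$\min\Big\{\sqrt{1-\zeta},\ \sqrt{u\beta}+\sqrt{(1-u)(1-\beta)}\Big\}\le1-\tfrac12\max\{\zeta,(u-\beta)^2\}.$$
As in Lemma 6, it suffices to bound the mean of this maximum from below by a positive function of $\ell$.

By (B.2) and Markov's inequality, both of the following hold with probability at least $1/2$ over $g$:

- at least $89\%$ of $A$ projects into an interval of length $40\rho$, which then contains every admissible threshold;
- at least $99\%$ of the points $x\in G_A$ satisfy $|g\cdot(\phi(x)-x)|>\rho/(400\ell)$.

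Fix such a $g$. Put $J=\lceil32000\ell\rceil$, $a_\ell=56J$ and $h=\lfloor a/(7J)\rfloor\ge a/(8J)$. The ranks $i_k=\lceil a/4\rceil+kh$, for $0\le k\le3J$, belong to $I_a$. Group them into $J$ blocks $[i_{3b},i_{3b+3}]$. At least half of the blocks are *short*, meaning that their projected length is at most $80\rho/J\le\rho/(400\ell)$.

*Case 1: $|\beta(i_k)-i_k/a|>h/(4a)$ for some $0<k<3J$.* Since $\beta$ is monotone, at least $h/8$ admissible ranks satisfy $|\beta-u|\ge h/(8a)$. Thus $\mathbb E[(u-\beta)^2\mid g]\ge(64J)^{-3}$.

*Case 2: there is no such $k$.* The middle third of each block then contains a fraction at least $h/(2a)\ge1/(16J)$ of $G_A$. So the middle thirds of the short blocks contain a fraction at least $1/32$. After removing the exceptional $1\%$, a fraction at least $1/50$ of $G_A$ lies in such a middle third and has its partner outside the block. Each of these pairs is separated by at least $h$ admissible ranks. Thus $\mathbb E[\zeta\mid g]\ge1/(400J)$. $\square$

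**Lemma 8 (A dimension-free minimax bound).** *For every $d\ge1$ there is a $(d,15)$-regular law under which, with standard Gaussian noise, every estimator has error at least $cn^{-2/(d+2)}$ for some $1$-Lipschitz $\eta$. The constant $c$ is absolute.*

*Proof.* Put $b=\lceil4^d\rceil$ and $\lambda=b^{-1/d}\in[1/5,1/4]$. Let $X=\frac12\sum_{j\ge1}\lambda^je_{\omega_j}\in\mathbb R^b$, where the $e_i$ are the basis vectors and the digits $\omega_j$ are i.i.d. uniform. Two points whose digits first differ at position $j$ are at distance between $\lambda^j/3$ and $\lambda^j$. Fixing the first $j$ digits gives $\lambda^{-jd}$ cylinders, each of mass $\lambda^{jd}$ and diameter at most $\lambda^{j+1}$. Definition 2 follows with $K=15$.

Take the smallest $j\ge1$ with $\lambda^j\le n^{-1/(d+2)}$, so that $\lambda^j\ge n^{-1/(d+2)}/5$. Every function equal to $\pm\lambda^j/6$ on each of these cylinders is $1$-Lipschitz on the support. Changing one sign changes the law of the sample by Kullback–Leibler divergence $n\lambda^{j(d+2)}/18\le1/18$.

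Apply Fact 3 to the signs of the estimator's averages over the cylinders. For some choice of signs, a constant expected fraction of them is wrong. The error is then at least $c\lambda^{2j}$. $\square$

## C Previous results

**Fact 1 (Sharp Hausdorff–Young inequality; Beckner, 1975).** *With $\widehat h(\xi)=\int h(x)e^{-2\pi ix\cdot\xi}dx$ on $\mathbb R^d$, we have $\|\widehat h\|_4^4\le\theta^d\|h\|_{4/3}^4$. By Plancherel's identity, $\|\mathbb 1_L*\mathbb 1_{-L}\|_2^2\le\theta^d|L|^3$ for every set $L$ of finite volume.*

**Fact 2 (Projecting a triangle; Dasgupta and Sinha, 2015, Lemma 1 and Corollary 2 of the arXiv version).** *Along a uniform direction, $w$ projects between $z$ and $z'$ with probability $\angle zwz'/\pi$. If $\|z-z'\|\le\|z-w\|$, this is at most $\|z-z'\|/(2\|z-w\|)$.*

**Fact 3 (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).** *Consider laws indexed by $\{-1,1\}^M$, such that laws whose indices differ in one sign have Kullback–Leibler divergence at most $\alpha$. For every estimator, there is an index at which the expected number of wrong signs is at least $\frac M2(1-\sqrt{\alpha/2})$.*
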